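# Reinforcement Learning with Delayed Anonymous Reward in Large State Spaces: One Bit of Attribution Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study average-reward Markov Decision Processes (MDPs) with delayed, composite, and anonymous rewards when the state space is too large to visit. The learner attaches one of $m$ labels to each step and observes only the total reward arriving under each label. Full anonymity is the case $m=1$, while the partial anonymity of Mondal and Aggarwal (2023) uses one label per state. Let $d$ be the delay parameter and let $\Lambda=\kappa\ln N$, where $\kappa$ is the coverability coefficient and $N$ bounds the sizes of the policy and transition classes. For rapidly mixing MDPs and large classes, we prove that the minimax regret under full anonymity is $\tilde\Theta((d\Lambda)^{1/3}T^{2/3})$. With two labels it falls to $\tilde\Theta(\sqrt{d\Lambda T})$, and the labels need not describe the states or the actions. We also determine the rate for lighter polynomial delay tails and for every $m\le\Lambda$. Without any mixing assumption, $O(\log T)$ labels suffice for $\sqrt T$ regret.

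## 1 Introduction

An advertisement or a treatment often pays off in instalments, and these are pooled with the instalments of other decisions before anyone sees them. Mondal and Aggarwal (2023) formalized this feedback for infinite-horizon MDPs. For an MDP with $S$ states, $A$ actions and diameter $D$, they obtained regret $\tilde O(DS\sqrt{AT}+d(SA)^3)$. Their learner needs a separate reward total for each state, a requirement they called partial anonymity. They left the fully anonymous case open.

When states are detailed user profiles, one total per state amounts to almost complete attribution. A bound that is polynomial in $S$ is also vacuous there. This article asks how much attribution reinforcement learning (RL) needs when it has to generalize across states.

### 1.1 The Challenge and Our Contribution

The usual defence against anonymity is to hold one policy for a long time and add up what arrives. This evaluates one policy at a time, so its cost grows with $N$. A cost of $\ln N$ requires the learner to extract the effects of individual actions. To see such an effect to accuracy $\epsilon$, it must listen for about $d/\epsilon$ steps, during which the rewards of $d/\epsilon$ other actions also arrive.

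We show that this noise is unavoidable with one label, and that a second label removes its dependence on $\epsilon$. Suppose the expected reward still outstanding after $\ell$ steps is at most $(d/\ell)^\alpha$. The delay model of Mondal and Aggarwal falls under $\alpha=1$. For bounded mixing time, and in the range of $T$ given in Section 4, the minimax regret is as follows.

| Labels | Delay tail | Minimax regret, up to powers of $\log T$ |
|---|---|---|
| $m=1$ | $\alpha=1$ | $(d\Lambda)^{1/3}T^{2/3}$ |
| $m=1$ | $\alpha\ge1$ | $(d\Lambda)^{\frac{\alpha}{2\alpha+1}}T^{\frac{\alpha+1}{2\alpha+1}}$ |
| $2\le m\le\Lambda$ | $\alpha\ge 1$ | $\sqrt{(1+d/m)\Lambda T}$ |

Thus no polynomial tail condition gives $\sqrt T$ regret under full anonymity, whereas a finite mean delay is enough with two labels. The upper bounds allow unknown transitions, an arbitrary reward function, and delay laws that change with time. The lower bounds hold with known transitions and under the reward assumptions of Mondal and Aggarwal. A third theorem dispenses with mixing by using $O(\log T)$ labels.

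### 1.2 Relevant Literature

**Anonymous Feedback in Bandits:** For finitely many stochastic arms, anonymous delay costs only an additive term (Pike-Burke et al., 2018; Wang et al., 2021). For adversarial arms with bounded delay, it costs a factor $\sqrt d$ (Cesa-Bianchi et al., 2018). These results, and their MDP counterpart by Mondal and Aggarwal, are polynomial in the number of arms or states.

**Aggregate Feedback in MDPs:** Learning from one reward sum per episode or segment has been studied for tabular and linear models (Efroni et al., 2021; Zhang et al., 2025; Du et al., 2025; Lancewicki and Mansour, 2025; Liu et al., 2026). The closest work with general function approximation is Chen et al. (2025), who obtain $\epsilon^{-2}$ sample complexity under coverability. In these models no reward crosses the end of an episode. Here there are no such boundaries, and the exponent changes.

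**Delay with Attribution:** Yang et al. (2023) and Levy et al. (2025) treat function approximation when each delayed reward identifies its source. Ryabchenko et al. (2025) limit the number of rounds that can be tracked at once. Their learner sees tracked rounds individually, whereas a label here keeps collecting reward from every step that ever used it. Applebaum et al. (2026) study supervised learning from coarse attribution.

**Borrowed Tools:** We use policy elimination (Dudík et al., 2011), coverability and its potential argument (Xie et al., 2023), and the Hellinger analysis of likelihood methods (Zhang, 2006). Our exploration stage follows the policy-cover approach of Amortila et al. (2024). The one-label estimator is related to those of Farias et al. (2022) and Lancewicki and Mansour (2025). Sampling small corrections less often is the idea of multilevel Monte Carlo (Giles, 2008). The main new ingredients are the lower bounds and the schedule that lets all levels share one label.

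## 2 Problem Setting

Let $\mathcal S$ and $\mathcal A$ be finite sets of sizes $S$ and $A$, and write $z=(s,a)$. At time $t$ the learner sees $s_t$ and chooses an action $a_t$ and a label $c_t\in\{0,\dots,m-1\}$. The pair $z_t$ generates a nonnegative sequence $\mathbf r_t(z_t)=(r_{t,\tau}(z_t))_{\tau\ge0}$, whose component of lag $\tau$ arrives at time $t+\tau$. For each label $c$, the learner observes
$$x_t(c)=\sum_{u\le t}r_{u,t-u}(z_u)\,1(c_u=c).$$
Then $s_{t+1}\sim p(\cdot|z_t)$. Labels do not affect rewards, delays or transitions. Partial anonymity is the case $m=S$ with $c_t=s_t$.

**Assumption 1.** The sequences $\mathbf r_t(z)$ are independent of each other, of the transition noise, and of the learner's coins. They satisfy $\|\mathbf r_t(z)\|_1\le1$ and $\mathbb E\|\mathbf r_t(z)\|_1=r(z)$.

The way a reward is divided among lags may depend on both $z$ and $t$.

**Assumption 2.** There are $d\ge1$ and $\alpha\ge1$ such that $\mathbb E\sum_{\tau\ge\ell}r_{t,\tau}(z)\le(d/\ell)^\alpha$ for all $t$, $z$ and $\ell\ge1$.

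Since the left side is at most one, it is always at most $d/\ell$. Mondal and Aggarwal assume
$$\sum_{\ell\ge0}\max_z\sum_{\tau\ge\ell}r_{t,\tau}(z)\le d\quad\text{almost surely.}\tag{1}$$
The tails decrease in $\ell$, so (1) implies $\sum_{\tau\ge\ell}r_{t,\tau}(z)\le d/\ell$ almost surely. This gives Assumption 2 with $\alpha=1$. Assumption 2 also covers every random delay with mean at most $d$, including the geometric delays that (1) excludes.

For a kernel $p'$ and a stationary, possibly randomized, policy $\pi$, let $P^\pi_{p'}$ be the induced chain on state-action pairs. Let $\mu^\pi_{p'}$ be its stationary law. We abbreviate $\mu^\pi=\mu^\pi_p$ and $\rho^\pi=\langle\mu^\pi,r\rangle$.

**Assumption 3.** The learner knows a set $\Pi$ of stationary policies and a set $\mathcal P\ni p$ of kernels, each of size at most $N$. Moreover:

(a) $\|(\mu-\mu')(P^\pi_{p'})^H\|_1\le\frac12\|\mu-\mu'\|_1$ for all $p'\in\mathcal P$, all stationary $\pi$, and all distributions $\mu,\mu'$.

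(b) $\sum_z\max_{\pi\in\Pi}\mu^\pi(z)\le\kappa$.

Here $H$ is a mixing time and $\kappa$ is the coverability coefficient. When the states are i.i.d., $H=1$ and $\kappa\le A$, however large $S$ is. With $\rho^*=\max_{\pi\in\Pi}\rho^\pi$, the regret is
$$\mathrm{Reg}(T)=T\rho^*-\sum_{t\le T}\|\mathbf r_t(z_t)\|_1 .$$
This agrees with the definition of Mondal and Aggarwal when $\Pi$ contains an optimal policy. We take $T,N\ge3$ and put $\Lambda=\kappa\ln N$. The notation $\tilde O$ hides only absolute constants and powers of $\log T$.

As an example, consider an advertiser who sees a rich session state and chooses an advertisement. For privacy, the platform reports revenue only as totals indexed by a short identifier, which the advertiser attaches to each impression. An identifier of $\log_2m$ bits gives the model above.

## 3 LPE Algorithm

Set $\iota=\lceil10\ln T\rceil$, $\lambda=\ln(NT)$, $h=H\iota+1$ and $\bar\kappa=600H\kappa\iota$. A *round* consists of $h$ consecutive steps under one stationary policy. Every step receives label $0$ unless stated otherwise. The constant $C_0$ below is absolute and sufficiently large.

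> **Algorithm 1: Labelled Policy Elimination (LPE).** Set $\Pi_1=\Pi$. In epoch $k=1,2,\dots$, put $\epsilon=2^{-k}$ and do the following, stopping at time $T$.
>
> 1. **Cover.** Find a stationary policy $\bar\pi$ and weight functions $w_\pi$, $\pi\in\Pi_k$.
> 2. **Score.** Play $\bar\pi$ and collect $\lceil6\lambda\rceil$ groups of $\lceil8V/\epsilon^2\rceil$ score vectors $(U^\pi)_{\pi\in\Pi_k}$. Let $\hat\rho^\pi$ be a median of the group averages of $U^\pi$.
> 3. **Eliminate.** Set $\Pi_{k+1}=\{\pi\in\Pi_k:\hat\rho^\pi\ge\max_{\pi'\in\Pi_k}\hat\rho^{\pi'}-6\epsilon\}$.

**The cover.** This stage ignores rewards. For nonnegative vectors $\mu,\Sigma$ on state-action pairs, define
$$\Psi(\mu,\Sigma)=\max_{0\le f\le1}\{\langle\mu,f\rangle-\langle\Sigma,f^2\rangle\}.$$
It measures how much of $\mu$ is not yet covered by $\Sigma$. Put $\eta=\epsilon/(80H^2)$ and $n=\lceil36h^4\lambda/\eta\rceil$.

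Suppose $\pi_1,\dots,\pi_K$ have been played in this stage, where initially $K=0$. Let $\hat p\in\mathcal P$ maximize the likelihood of the transitions recorded in the stage. Write $\hat\mu^\pi=\mu^\pi_{\hat p}$ and $\hat\Sigma=\sum_{i\le K}\hat\mu^{\pi_i}$.

If some $\pi\in\Pi_k$ has $\Psi(\hat\mu^\pi,\hat\Sigma)>\eta$, call it $\pi_{K+1}$ and play it for $n$ rounds. Record the transition out of the last step of each round, and repeat. Otherwise return
$$\bar\pi(a|s)\propto\hat\Sigma(s,a),\qquad w_\pi=K\min\{\hat\mu^\pi/\hat\Sigma,\,2\}.$$
Where these expressions are undefined, $\bar\pi$ is arbitrary and $w_\pi=0$.

**Scores with one label.** Put $L=2\lceil d(16H/\epsilon)^{1/\alpha}\rceil+2h$ and $V=C_0\bar\kappa\iota^2(H^2+d^2/L)$. A *frame* is one round followed by $3L$ further steps, numbered $1,\dots,3L$. Let $\xi_\pi(s,a)=w_\pi(s,a)-\sum_{a'}\bar\pi(a'|s)w_\pi(s,a')$. Each frame gives the score
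$$U^\pi=\Xi Y,\qquad \Xi=\frac1L\sum_{t=L+1}^{2L}\xi_\pi(z_t),\qquad Y=\sum_{t=L+1}^{3L}x_t(0)-2\sum_{t=1}^{L}x_t(0).\tag{2}$$

**Scores with two or more labels.** Put $V=C_0\bar\kappa\iota^3\epsilon^2$ and $b=\iota^2$. Let $J$ be the least integer with $\iota^J\ge2/\epsilon$. Put $\ell_0=h\lceil d/h\rceil$ and $\ell_j=\iota^j\ell_0$. Divide the lags into the bands $\mathcal D_0=[0,\ell_0)$ and $\mathcal D_j=[\ell_{j-1},\ell_j)$ for $1\le j\le J$.

The stage is a sequence of rounds. Each score comes from a *run*, which uses one label $c\ne0$ and has $b^{J+1}$ distinguished times called *slots*. A *$j$-segment* is a set of slots numbered $(i-1)b^j+1,\dots,ib^j$ for some $i$. The gap after a slot is $\ell_j$, where $j\le J$ is the largest index such that the slot ends a $j$-segment. The final gap belongs to the run.

The schedule of a run is drawn in advance by *opening* its single $(J+1)$-segment. All choices are independent.

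- To open a $(j+1)$-segment with $j\ge1$, choose one of its $b$ constituent $j$-segments uniformly and *reserve* it. Open the other $b-1$.
- To open a $1$-segment, reserve each of its slots as a $0$-segment.
- In a reserved $j$-segment, choose a residue modulo $\iota^j$ uniformly. The $\iota^j$ slots with that residue are *probes of band $j$*.

At a probe of band $j$ at time $t$, draw a uniform sign $\sigma_t$. Give the step label $c$ if $\sigma_t=1$, and label $0$ otherwise. In both cases, read $X_t=\sum_{\tau\in\mathcal D_j}x_{t+\tau}(c)$. The score is
$$U^\pi=\sum_{j=0}^J\Big(\text{average of }2\sigma_tw_\pi(z_t)X_t\text{ over the probes of band }j\Big).\tag{3}$$

The runs are shared as evenly as possible among the labels $1,\dots,m'$, where $m'=\min\{m-1,\ell_0/h\}$. Runs on label $c$ follow each other without pause, starting at the last step of round $c$. All gaps are multiples of $\ell_0$. Hence every slot is the last step of a round, and different labels never share a slot.

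## 4 Regret Analysis

**Theorem 1.** Under Assumptions 1–3, LPE satisfies the following.

(a) If $m=1$, then
$$\mathbb E\,\mathrm{Reg}(T)=\tilde O\Big(H^2(d\Lambda)^{\frac{\alpha}{2\alpha+1}}T^{\frac{\alpha+1}{2\alpha+1}}+(H^5+d\sqrt H)\sqrt{\Lambda T}\Big).$$

(b) If $m\ge2$, then
$$\mathbb E\,\mathrm{Reg}(T)=\tilde O\Big(\sqrt{Hd\Lambda T/m}+\sqrt{dT}+H^5\sqrt{\Lambda T}\Big).$$

**Theorem 2.** There is an absolute constant $c_*>0$ with the following property. Let $d,\alpha\ge1$, $\kappa\ge2$ and $16d\Lambda\le T\le N^{1/4}$. For every algorithm with $m$ labels, each of the following bounds holds on some instance.

(a) If $m=1$, then $\mathbb E\,\mathrm{Reg}(T)\ge c_*(d\Lambda/\ln T)^{\frac{\alpha}{2\alpha+1}}T^{\frac{\alpha+1}{2\alpha+1}}$.

(b) For every $m$, $\mathbb E\,\mathrm{Reg}(T)\ge c_*\sqrt{(1+d/m)\Lambda T/\ln T}$.

The instances satisfy Assumptions 1–3 with $H=1$, as well as (1). Their states are i.i.d. uniform, the law of $\|\mathbf r_t(z)\|_1$ does not depend on $t$, and $\Pi$ contains an optimal policy.

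For bounded $H$, the two parts (a) match when $T\ge d^{2\alpha+2}\Lambda$. The two parts (b) match when $2\le m\le\Lambda$. The condition $T\le N^{1/4}$ says that the class is too large to test its policies one by one. It allows horizons that are exponential in the complexity $\ln N$.

A few more labels make mixing unnecessary.

**Theorem 3.** Suppose Assumption 1 and (1) hold, and $A\sum_{s'}\max_zp(s'|z)\le\kappa$. Suppose also that $(p,r)$ lies in a known class of at most $N$ MDPs $(p',r')$. Assume each of them has a solution of
$$\rho'+v'(s)=\max_a\{r'(s,a)+\langle p'(\cdot|s,a),v'\rangle\}$$
with $\mathrm{span}(v')\le D$, where $D\ge1$. If $m\ge2\lceil\log_2T\rceil+3$, then some algorithm has expected regret $\tilde O((D+\sqrt d)\sqrt{\Lambda T})$ against the optimal average reward.

The span condition holds for every MDP of diameter at most $D$ (see Jaksch et al., 2010). The instances of Theorem 2 satisfy these hypotheses with $D=1$. So one label is insufficient in this setting too. For bounded $D$ and $m=\Theta(\log T)$, Theorem 3 is optimal up to logarithms.

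### 4.1 Proof Sketch of Theorems 1 and 2

Complete proofs are in the appendices.

**Step 1:** The cover gives one nearly optimal policy $\bar\pi$ whose stationary law $\nu$ satisfies $w_\pi\nu\approx\mu^\pi$ for every surviving $\pi$. It remains to estimate $\langle w_\pi\nu,r\rangle$, up to a shift common to all $\pi$.

**Step 2:** With one label, (2) correlates the randomness of the actions with the reward that follows. The window must have length $L\approx d\epsilon^{-1/\alpha}$, and each window gives one noisy sample. An epoch therefore lasts about $L\Lambda/\epsilon^2$ steps.

**Step 3:** This cannot be improved. Let the correct action earn a bonus $\epsilon$, spread evenly over $L$ lags. If the candidate policies are pairwise independent across states, the $L$ bonuses in a window behave like random signs. Each observation then carries information of order $\epsilon^2/L$.

**Step 4:** With a second label, the learner can listen to a single step. Listening up to lag $\ell$ takes $\ell$ steps, but the reward near that lag has second moment of order $d/\ell$. The product is $d$ at every scale, so each band costs about $d\Lambda/\epsilon^2$ steps.

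**Step 5:** The bands must share one label. A stretch reserved for lag $\ell$ must last at least about $\ell^2/d$ steps, to dilute the reward left over from denser probing. It must also last at most about $\ell^2/d$ steps, because the delay law may change while the other bands go unmeasured. These two requirements meet, which is why a $j$-segment has $\iota^{2j}$ slots.

**Step 6:** Every policy played in epoch $k$ is $O(2^{-k})$-optimal. Summing over epochs gives Theorem 1.

### 4.2 Limitation

The upper bounds for one and two labels use mixing, and we have not optimized their dependence on $H$. We do not know whether two labels suffice in the setting of Theorem 3. For $m>\Lambda$, the term $\sqrt{dT}$ may exceed our lower bound.

The instances in Theorem 2(a) have lags that grow with $T$, as (1) permits, so that bound does not apply to a fixed maximum delay. The instances in Theorem 2(b) use delays that depend on $t$. Finally, the algorithms take the problem parameters as input and search over the classes. They are not computationally efficient.

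## 5 Conclusion

In large state spaces, fully anonymous delay changes the exponent of the regret. For rapidly mixing MDPs, one bit of attribution per step restores the square-root rate, so a separate total for every state is far more than is needed. The main remaining questions are whether one bit suffices without mixing and whether these rates can be reached efficiently.

## References

- Amortila, Foster, Krishnamurthy (2024). Scalable online exploration via coverability. *ICML*.
- Applebaum, Busa-Fekete, Chen, Gentile, Koren, Mokhtari (2026). Statistical learning from attribution sets. arXiv:2602.06276.
- Cesa-Bianchi, Gentile, Mansour (2018). Nonstochastic bandits with composite anonymous feedback. *COLT*.
- Chen, Jia, Rakhlin, Xie (2025). Outcome-based online reinforcement learning: algorithms and fundamental limits. arXiv:2505.20268.
- Du, Winnicki, Dalal, Mannor, Srikant (2025). Reinforcement learning with segment feedback. *ICML*.
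- Dudík et al. (2011). Efficient optimal learning for contextual bandits. *UAI*.
- Efroni, Merlis, Mannor (2021). Reinforcement learning with trajectory feedback. *AAAI*.
- Farias, Li, Peng, Zheng (2022). Markovian interference in experiments. *NeurIPS*.
- Giles (2008). Multilevel Monte Carlo path simulation. *Operations Research*.
- Jaksch, Ortner, Auer (2010). Near-optimal regret bounds for reinforcement learning. *JMLR*.
- Lancewicki, Mansour (2025). Near-optimal regret using policy optimization in online MDPs with aggregate bandit feedback. arXiv:2502.04004.
- Levy et al. (2025). Regret bounds for adversarial contextual bandits with general function approximation and delayed feedback. arXiv:2510.09127.
- Liu, Wei, Zhou (2026). A computationally efficient and rate-optimal algorithm for adversarial linear MDPs with (aggregate) bandit feedback. arXiv:2610.30801.
- Mondal, Aggarwal (2023). Reinforcement learning with delayed, composite, and partially anonymous reward. *TMLR*.
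- Pike-Burke, Agrawal, Szepesvári, Grünewälder (2018). Bandits with delayed, aggregated anonymous feedback. *ICML*.
- Ryabchenko, Attias, Roy (2025). Capacity-constrained online learning with delays: scheduling frameworks and regret trade-offs. arXiv:2503.19856.
- Wang, Wang, Huang (2021). Adaptive algorithms for multi-armed bandit with composite and anonymous feedback. *AAAI*.
- Xie, Foster, Bai, Jiang, Kakade (2023). The role of coverage in online reinforcement learning. *ICLR*.
- Yang et al. (2023). A reduction-based framework for sequential decision making with delayed feedback. arXiv:2302.01477.
- Zhang (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics*.
- Zhang, Chen, Lee, Du, Wang (2025). Minimax optimal regret bound for reinforcement learning with trajectory feedback. *ICML*.

## A Auxiliary Facts

In Appendices A–D, the *history* includes the complete reward sequences of earlier steps, whether or not they have arrived. Assumption 3(a) gives, for each of its chains $P$ and each signed measure $\zeta$ of total mass zero,
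$$\|\zeta P^i\|_1\le2^{-\lfloor i/H\rfloor}\|\zeta\|_1,\qquad\sum_{i\ge0}2^{-\lfloor i/H\rfloor}=2H.\tag{4}$$

**The idealized process.** Condition on the history before a round of $\pi$, including the round's first state. By (4), the law of its last pair is within $2^{1-\iota}\le T^{-2}$ of $\mu^\pi$ in $\|\cdot\|_1$. Using a maximal coupling, replace this pair by one with conditional law exactly $\mu^\pi$, before its reward and transition are generated. The resulting *idealized process* agrees with the true one except with probability $1/T$.

For nonnegative vectors, put $\mathrm{Hel}(\mu,\mu')=\|\sqrt\mu-\sqrt{\mu'}\|_2$. Its square is jointly convex, homogeneous of degree one, and at most $\|\mu-\mu'\|_1$. It does not increase under a Markov kernel. The inequality $x^2\le2y^2+2(x-y)^2$ and Cauchy–Schwarz give
$$\langle\mu,f^2\rangle\le2\langle\mu',f^2\rangle+2\|f\|_\infty^2\mathrm{Hel}^2(\mu,\mu'),\tag{5}$$
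$$\|f(\mu-\mu')\|_1\le\mathrm{Hel}(\mu,\mu')\big(\langle\mu,f^2\rangle^{1/2}+\langle\mu',f^2\rangle^{1/2}\big).\tag{6}$$

**Lemma 1.** Let $p',p''\in\mathcal P$ and $e(z)=\frac12\mathrm{Hel}(p'(\cdot|z),p''(\cdot|z))\in[0,1]$. For a stationary $\pi$, the laws $\mu'=\mu^\pi_{p'}$ and $\mu''=\mu^\pi_{p''}$ satisfy
$$\|\mu'-\mu''\|_1\le8H\langle\mu',e\rangle,\qquad\mathrm{Hel}^2(\mu',\mu'')\le8h^2\langle\mu',e^2\rangle+2T^{-2}.$$

*Proof.* Let $P=P^\pi_{p''}$. Since $\mu'=\mu'P^\pi_{p'}$, convexity and (6) with $f=1$ give
$$\|\mu'-\mu'P\|_1\le4\langle\mu',e\rangle,\qquad \mathrm{Hel}^2(\mu',\mu'P)\le4\langle\mu',e^2\rangle.$$
The first claim follows from (4) and $\mu'-\mu''=\sum_{i\ge0}(\mu'-\mu'P)P^i$. For the second, apply the triangle inequality along $\mu',\mu'P,\dots,\mu'P^h,\mu''$. It gives $\mathrm{Hel}(\mu',\mu'')\le h\,\mathrm{Hel}(\mu',\mu'P)+1/T$. ∎

**Lemma 2.** If $0\le\mu_i\le\bar\mu$ and $\Sigma_i=\mu_1+\dots+\mu_i$, then, with $0/0=0$,
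$$\sum_{i\le K}\sum_z\frac{\mu_i(z)\bar\mu(z)}{\Sigma_{i-1}(z)+2\bar\mu(z)}\le\|\bar\mu\|_1\ln(K+1).$$

*Proof.* Pointwise, $\frac{\mu_i}{\Sigma_{i-1}+2\bar\mu}\le\frac{\mu_i}{\Sigma_i+\bar\mu}\le\ln\frac{\Sigma_i+\bar\mu}{\Sigma_{i-1}+\bar\mu}$. The logarithms telescope. ∎

The *backlog* $B_t$ is the reward generated before $t$ that arrives at $t$ or later. The backlog of label $c$ counts only the steps labelled $c$.

**Lemma 3.** Fix $t'\le t\le T+1$.

(a) Given the history before $t'$, the part of $B_t$ generated in $[t',t)$ exceeds $d\iota$ with probability at most $T^{-4}$.

(b) If the uses of a label are at least $d$ steps apart, its backlog at $t$ exceeds $\iota$ with probability at most $T^{-4}$.

*Proof.* Each quantity is a sum of adapted $[0,1]$-valued variables. By Assumption 2, their conditional means add up to at most $\Gamma$. Here $\Gamma=d(1+\ln T)$ in (a) and $\Gamma=2+\ln T$ in (b). Since $e^y\le1+2y$ on $[0,1]$, the exponential of the sum has mean at most $e^{2\Gamma}$. Apply Markov's inequality at the level $2\Gamma+4\ln T$, which is at most the stated threshold. ∎

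Let $\mathcal B$ be the event that, at all times up to $T$, the total backlog is at most $d\iota$ and each nonzero label has backlog at most $\iota$. In LPE, the uses of a nonzero label are at least $\ell_0\ge d$ apart, and only labels $c\le T$ can occur. Hence $\Pr(\mathcal B^c)=O(T^{-2})$.

## B Proof of Theorem 1

The next two lemmas concern one epoch of the idealized process. Write $\nu=\mu^{\bar\pi}$.

**Lemma 4.** With conditional probability at least $1-T^{-2}$, the cover stage uses $\tilde O(H^{10}\Lambda/\epsilon^2)$ steps. On the same event, if the stage ends by time $T$, then for every $\pi\in\Pi_k$,
$$\|w_\pi\nu-\mu^\pi\|_1\le\frac{\epsilon}{2H},\qquad\langle\nu,w_\pi^2\rangle\le\bar\kappa,\qquad0\le w_\pi\le2T,\qquad\rho^{\bar\pi}\ge\min_{\pi'\in\Pi_k}\rho^{\pi'}-\epsilon.\tag{7}$$

**Lemma 5.** Condition on a history at the start of a score stage for which (7) holds and the stage will end by time $T$. Put $\rho_0=\rho^{\bar\pi}$ if $m=1$, and $\rho_0=0$ otherwise. For each $\pi\in\Pi_k$, the successive scores agree on $\mathcal B$ with a sequence $\tilde U_i$, adapted to some filtration $(\mathcal G_i)$, such that
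$$|\mathbb E[\tilde U_i\mid\mathcal G_{i-1}]-(\rho^\pi-\rho_0)|\le2\epsilon,\qquad\mathrm{Var}(\tilde U_i\mid\mathcal G_{i-1})\le V.$$

### B.1 Accuracy of elimination

Apply Chebyshev's inequality to the martingale part of a group average of the $\tilde U_i$. Given the earlier groups, the average misses $\rho^\pi-\rho_0$ by more than $3\epsilon$ with probability at most $1/8$. So at least half of the $G=\lceil6\lambda\rceil$ groups miss with probability at most $2^G8^{-G/2}\le(NT)^{-2}$.

A completed epoch $k$ lasts at least $2^k$ steps, so there are $O(\log T)$ epochs. Take a union bound and return to the true process. With probability $1-O(1/T)$, the conclusions of Lemma 4 hold in all epochs, and all estimates are accurate to $3\epsilon$.

On this event a best policy is never eliminated, and every member of $\Pi_{k+1}$ is $12\epsilon_k$-optimal, where $\epsilon_k=2^{-k}$. Hence every policy played in epoch $k$, including $\bar\pi$, is $25\epsilon_k$-optimal.

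### B.2 Obtaining the total regret

The algorithm plays stationary policies in stretches whose lengths are known when they begin. By (4), the expected reward of a stretch differs from its stationary value by at most $2H$.

Let $T_k$ be the time spent in epoch $k$. The epoch has at most $T_k/(nh)+2$ stretches, and $nh\ge H/\epsilon_k$. Therefore the expected regret is at most $O(H\log T)$ plus $27$ times any bound on $\sum_k\epsilon_kT_k$ that holds on the event of Section B.1.

If $m=1$, a frame has at most $4L$ steps, and $L=\tilde O(dH\epsilon^{-1/\alpha})$. The score stage lasts
$$\tilde O\big(H^4d\Lambda\,\epsilon^{-2-1/\alpha}+Hd^2\Lambda\,\epsilon^{-2}\big).$$

If $m\ge2$, a run lasts at most $\sum_{j\le J}b^{J+1-j}\ell_j\le2b^{J+1}\ell_0=\tilde O(\ell_0/\epsilon^2)$ steps. There are $\tilde O(H\Lambda)$ runs on $m'$ labels. Also $\ell_0\le d+h$ and $\ell_0/m'\le h+2d/m$. The score stage lasts
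$$\tilde O\big((Hd\Lambda/m+H^2\Lambda+d)\,\epsilon^{-2}\big).$$

Add the length of the cover stage. To each term apply $\epsilon\min\{T,y\epsilon^{-q}\}\le y^{1/q}T^{1-1/q}$, with $q=2$ or $q=2+1/\alpha$. Summing over the epochs proves both parts of the theorem. ∎

## C Proof of Lemma 4

**Likelihood.** For $p'\in\mathcal P$, put $e_{p'}(z)=\frac12\mathrm{Hel}(p'(\cdot|z),p(\cdot|z))$. A transition $(z,s')$ recorded under $\pi$ satisfies
$$\mathbb E\sqrt{p'(s'|z)/p(s'|z)}=1-2\langle\mu^\pi,e_{p'}^2\rangle.$$
So the product of these square roots, multiplied by $\exp(2\sum\langle\mu^\pi,e_{p'}^2\rangle)$, is a nonnegative supermartingale. With probability at least $1-T^{-2}$, it stays below $NT^2$ for all $p'$ and all times. We work on this event.

For $\hat p$, the product of square roots is at least one. Write $e=e_{\hat p}$, $\Sigma=\sum_{i\le K}\mu^{\pi_i}$ and $\gamma=\lambda/n\le\eta/(36h^4)$. After $K$ completed iterations we thus have $\langle\Sigma,e^2\rangle\le\gamma$. Also $Kn\le T$, so $KT^{-2}\le\gamma$. Lemma 1 and (5) give
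$$\mathrm{Hel}^2(\Sigma,\hat\Sigma)\le10h^2\gamma,\qquad\langle\hat\Sigma,e^2\rangle\le22h^2\gamma.\tag{8}$$

**Number of iterations.** We use three properties of $\Psi$.

1. By definition, $\langle\mu,e\rangle\le\Psi(\mu,\Sigma')+\langle\Sigma',e^2\rangle$ for every $\Sigma'\ge0$.
2. By (5) and the substitution $f\mapsto f/2$, we have $\Psi(\mu,\hat\Sigma)\le2\Psi(\mu,\Sigma)+\mathrm{Hel}^2(\Sigma,\hat\Sigma)$.
3. A coordinate contributes $\mu^2/(4\Sigma')$ to $\Psi(\mu,\Sigma')$ if $\mu\le2\Sigma'$, and $\mu-\Sigma'$ otherwise.

If $\pi$ is selected next, then Lemma 1 and the first two properties give
$$\eta<\Psi(\hat\mu^\pi,\hat\Sigma)\le\Psi(\mu^\pi,\hat\Sigma)+8H\langle\mu^\pi,e\rangle\le10H\,\Psi(\mu^\pi,\Sigma)+18h^2\gamma.$$
Thus $\Psi(\mu^\pi,\Sigma)\ge\eta/(20H)$.

Let $\bar\mu=\max_{\pi\in\Pi}\mu^\pi$. By the third property, each coordinate of $\Psi(\mu^\pi,\Sigma)$ is at most
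$$\min\Big\{\mu^\pi,\frac{(\mu^\pi)^2}{4\Sigma}\Big\}\le\frac{3\mu^\pi\bar\mu}{\Sigma+2\bar\mu}.$$
To check this, consider $\Sigma\le\bar\mu$ and $\Sigma>\bar\mu$ separately. By Lemma 2, the number of iterations started is at most $60H\kappa\ln(T+1)/\eta\le12H\kappa\iota/\eta$. Each takes $nh$ steps, which gives the stated duration.

**The output.** Put $\hat\nu=\hat\Sigma/K$. Its state marginal is $\sum_z\hat\nu(z)\hat p(\cdot|z)$, since this holds for each $\hat\mu^{\pi_i}$. Hence $\hat\nu=\mu^{\bar\pi}_{\hat p}$.

The stopping rule and (8) give $\langle\hat\mu^\pi,e\rangle\le2\eta$ for all $\pi\in\Pi_k$. It follows that $\langle\hat\nu,e\rangle\le2\eta$. Lemma 1 and (8) now yield
$$\|\hat\mu^\pi-\mu^\pi\|_1\le16H\eta,\qquad\|\hat\nu-\nu\|_1\le16H\eta,\qquad\mathrm{Hel}^2(\hat\nu,\nu)\le\frac{178h^4\gamma}K\le\frac{5\eta}K.$$
The first two bounds imply $\|\nu-\Sigma/K\|_1\le32H\eta\le\epsilon$. This proves the last claim in (7).

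Next, $0\le w_\pi\le2K\le2T$ and $w_\pi\hat\nu=\min\{\hat\mu^\pi,2\hat\Sigma\}$. The third property and the stopping rule give
$$\|w_\pi\hat\nu-\hat\mu^\pi\|_1\le\eta,\qquad\langle\hat\nu,w_\pi^2\rangle\le4K\eta.$$
By (5), $\langle\nu,w_\pi^2\rangle\le48K\eta\le\bar\kappa$. By (6), $\|w_\pi(\nu-\hat\nu)\|_1\le20\eta$. Altogether, $\|w_\pi\nu-\mu^\pi\|_1\le37H\eta\le\epsilon/(2H)$. ∎

## D Proof of Lemma 5

Write $w=w_\pi$. By (7), $\langle\nu,w\rangle\le2$. Since the cover stage has ended, $T\ge n\ge H/\epsilon$.

### D.1 One label

Write $\xi=\xi_\pi$, $P=P^{\bar\pi}_p$ and $\bar\rho=\rho^{\bar\pi}$. Let $\tilde U$ be the score of the frame if the backlog at its start is at most $d\iota$. Otherwise let $\tilde U=\rho^\pi-\bar\rho$. Condition on the history before the frame. Only the first case needs proof. Give the last step of the initial round the number $0$, so that $z_0,\dots,z_{3L}$ is a stationary chain.

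Define
$$Q=\sum_{i\ge0}(P^ir-\bar\rho),\qquad\mathrm{Adv}(s,a)=Q(s,a)-\sum_{a'}\bar\pi(a'|s)Q(s,a').$$
By (4), $\mathrm{span}(Q)\le2H$, so $|\mathrm{Adv}|\le2H$. The equation $Q=r-\bar\rho+PQ$ and the stationarity of $\mu^\pi$ give $\langle\mu^\pi,\mathrm{Adv}\rangle=\rho^\pi-\bar\rho$. Also $\langle\xi\nu,Q\rangle=\langle w\nu,\mathrm{Adv}\rangle$. Hence (7) implies
$$|\langle\xi\nu,Q\rangle-(\rho^\pi-\bar\rho)|\le\epsilon.\tag{9}$$

**Mean.** Fix $L<t\le2L$. Given $s_t$ and the earlier history, $\xi(z_t)$ has mean zero. Rewards generated before $t$ therefore contribute nothing to $\mathbb E[\xi(z_t)Y]$.

Let $g_u(z)$ be the expected part of $\mathbf r_u(z)$ that arrives by step $3L$, with $g_u=0$ for $u>3L$. The measure $\xi\nu$ has mass zero and norm at most $4$, and
$$\mathbb E[\xi(z_t)Y]=\sum_{i\ge0}\langle(\xi\nu)P^i,g_{t+i}\rangle,\qquad\langle\xi\nu,Q\rangle=\sum_{i\ge0}\langle(\xi\nu)P^i,r\rangle.$$
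For $i<L/2$, Assumption 2 gives $\|r-g_{t+i}\|_\infty\le(2d/L)^\alpha\le\epsilon/(16H)$. For the remaining $i$, we have $i\ge h$ and $\|r-g_{t+i}\|_\infty\le1$. By (4), the two sums differ by at most $\epsilon/2+8H2^{-\iota}\le\epsilon$. Averaging over $t$ and using (9) proves the claim about the mean.

**Variance.** The terms of $\Xi$ are martingale differences, so $\mathbb E\,\Xi^2\le\bar\kappa/L$. For each interval,
$$\sum_{t=u}^{u'}x_t(0)=\sum_{t=u}^{u'}\|\mathbf r_t(z_t)\|_1+B_u-B_{u'+1}.$$
The coefficients of $Y$ in (2) sum to zero, so we may subtract $\bar\rho$ from every reward. Moreover,
$$\|\mathbf r_t(z_t)\|_1-\bar\rho=\big[\|\mathbf r_t(z_t)\|_1-r(z_t)+Q(z_t)-PQ(z_{t-1})\big]+PQ(z_{t-1})-PQ(z_t).$$
The bracket is a martingale difference bounded by $3H$, and the rest telescopes.

By Azuma's inequality and Lemma 3(a), $Y^2=O(H^2L\iota+d^2\iota^2)$ except with probability $4T^{-4}$. We always have $|\Xi Y|\le4T^2$. Hence $\mathbb E(\Xi Y)^2=O(\bar\kappa\iota^2(H^2+d^2/L))\le V$. ∎

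### D.2 Two or more labels

In the idealized process, the last pairs of the rounds in the stage are i.i.d. with law $\nu$. Together with their reward sequences, they are independent across rounds and independent of all schedules and signs. Order the runs by starting time. Let $\mathcal G_i$ contain the history before the stage, and the schedules, signs, slot pairs and slot rewards of the first $i$ runs.

Fix run $i$, with label $c$, and condition on $\mathcal G_{i-1}$. Since $1/\epsilon\le T$, we have $J+1\le\iota\le b/2$, and so $(1-1/b)^J\ge1/2$. The number $n_j$ of reserved $j$-segments is $(b-1)^{J-j}$ for $j\ge1$, and $n_0=b(b-1)^J$. In all cases $n_j\ge b^{J-j}/2$.

For a slot at time $t$, define
$$y_{t,j}=\sum_{\tau\in\mathcal D_j}r_{t,\tau}(z_t),\qquad q_{t,j}=\mathbb E[w(z_t)y_{t,j}]\ge0,\qquad q=\langle w\nu,r\rangle.$$
Assumption 2 and $d/\ell_j\le\iota^{-j}$ give
$$q-2\iota^{-j}\le\sum_{j'\le j}q_{t,j'}\le q.\tag{10}$$

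**Noise for a fixed schedule.** After a probe of band $j$, label $c$ is not used again until at least $\ell_j$ steps later. Therefore the reading windows are disjoint, and
$$X_t=1(\sigma_t=1)\,y_{t,j}+C_t,$$
where $C_t$ comes from earlier steps labelled $c$.

Put $\tilde C_t=C_t$ if the backlog of label $c$ has stayed at most $\iota$ up to time $t$. Otherwise put $\tilde C_t=0$. Define $\tilde U$ by (3), with $\tilde C_t$ in place of $C_t$. Then $\tilde U=U^\pi$ on $\mathcal B$, and $0\le\tilde C_t\le\iota$.

The variable $\tilde C_t$ is determined before $z_t$ and $\sigma_t$ are drawn. Given the earlier probes, the term of this probe in (3) therefore has mean $q_{t,j}$. Since $y_{t,j}\le1$ and $\mathbb E[y_{t,j}\mid z_t]\le\iota^{1-j}$, its second moment is at most $8\bar\kappa(\iota^{1-j}+\mathbb E\tilde C_t^2)$.

Within a reserved $j$-segment, $\sum_t\tilde C_t$ has two sources.

- Reward generated before the segment's first probe contributes at most $\iota$.
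- Reward from the segment's own probes enters only at lags of at least $\ell_j$. It contributes at most $\iota^jd/\ell_j\le1$ in expectation.

Hence $\sum_t\mathbb E\tilde C_t^2\le\iota(\iota+1)$, and the second moments in the segment add up to at most $24\bar\kappa\iota^2$. Band $j$ has $n_j\iota^j$ probes. Orthogonality of martingale differences gives
$$\mathrm{Var}(\tilde U\mid\text{schedule})\le\sum_{j=0}^J\frac{24\bar\kappa\iota^2}{n_jb^j}\le48\bar\kappa\iota^3b^{-J}.\tag{11}$$

**Noise from the schedule.** For an opened $(j+1)$-segment $I$, let
$$F(I)=\sum_{j'\le j}\big(\text{average of }q_{t,j'}\text{ over the probes of band }j'\text{ in }I\big).$$
For the whole run, $F=\mathbb E[\tilde U\mid\text{schedule}]$. If $j=0$, then $F(I)$ is deterministic. If $j\ge1$, the opened children have equal numbers of probes in each band, so
$$F(I)=\frac1{b-1}\sum_{I'\text{ opened}}F(I')+\big(\text{average of }q_{t,j}\text{ over the probes of the reserved child}\big).$$
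The reserved child and its residue are uniform. By induction, $\mathbb EF(I)$ is the average of $\sum_{j'\le j}q_{t,j'}$ over all slots of $I$.

Condition on the reserved child and its residue. The variables $F(I')$ are then independent. By (10), the conditional mean of $F(I)$ is within $2\iota^{1-j}$ of $q$. So the largest variance $V_j$ of $F$ over $(j+1)$-segments satisfies $V_0=0$ and $V_j\le V_{j-1}/(b-1)+4b^{1-j}$. This gives
$$V_J\le8Jb^{1-J}.\tag{12}$$

By (10) and (7), $|\mathbb E\tilde U-\rho^\pi|\le2\iota^{-J}+\epsilon/(2H)\le2\epsilon$. By (11), (12) and $b^{-J}\le\epsilon^2/4$, we have $\mathrm{Var}(\tilde U)\le14\bar\kappa\iota^3\epsilon^2\le V$. ∎

## E Proof of Theorem 2

The proof is an Assouad-type argument. It uses the following standard change of measure, which we prove for completeness.

**Lemma 6.** Let $\mathbb P$ and $\mathbb Q$ be laws of an interaction that differ only in the conditional laws of its $T$ observations. Let $\delta_t$ be the squared Hellinger distance between the two conditional laws of observation $t$. Then, for every event $E$,
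$$\mathbb Q(E)\ge\tfrac14\Big(\mathbb P(E)-6\,\mathbb E_{\mathbb P}\sum_t\delta_t\Big).$$

*Proof.* Let $Z_t$ be the product of the square roots of the first $t$ conditional likelihood ratios. Under $\mathbb P$, the process $Z_t^2$ is a supermartingale, and $Z_t$ has conditional mean $Z_{t-1}(1-\delta_t/2)$.

Let $t^*$ be the first time with $|Z_t-1|\ge1/2$, or $T$ if there is none. Then
$$\mathbb E(1-Z_{t^*})^2\le2(1-\mathbb EZ_{t^*})=\mathbb E\sum_{t\le t^*}Z_{t-1}\delta_t\le\tfrac32\,\mathbb E\sum_t\delta_t.$$
So $\mathbb P(Z_T<1/2)\le6\,\mathbb E\sum_t\delta_t$. The claim follows from $\mathbb Q(E)\ge\mathbb E_{\mathbb P}[Z_T^21_E]$. ∎

### E.1 The instances

Let $A$ be a prime in $[\kappa/2,\kappa]$. Let $n$ be the least integer with $A^n\ge T^2$, and put $k=\lfloor\ln N/(4\ln T)\rfloor\ge1$. The hypotheses give
$$\Lambda/(16\ln T)\le kA\le T/(16d).$$

The actions are the elements of $\mathbb F_A$. The states are i.i.d. uniform on $\{1,\dots,k\}\times\mathbb F_A^n$. We call the first coordinate of a state its *group*.

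A parameter $\theta=(\theta_1,\dots,\theta_k)$ consists of affine maps $\mathbb F_A^n\to\mathbb F_A$. It defines the policy $\pi_\theta(i,y)=\theta_i(y)$. Let $\Pi$ consist of these policies. Then $|\Pi|=A^{(n+1)k}\le T^{4k}\le N$, and Assumption 3 holds with $H=1$.

Fix $0<\epsilon\le1/8$. The total reward is $\zeta_t+g(z_t)$, where $g(s,a)=\epsilon\,1(a=\pi_\theta(s))$. The noises are independent, with density $f(y)=4\sin^2(2\pi y)$ on $[0,1/2]$. The function $\sqrt f$ is absolutely continuous on $\mathbb R$, with $\int((\sqrt f)')^2=4\pi^2$. Therefore
$$\mathrm{Hel}^2(f,f(\cdot-\Delta))\le40\Delta^2.\tag{13}$$

The two parts of the theorem use different delays.

**Case (a).** Put $L=\lfloor d(2\epsilon)^{-1/\alpha}\rfloor\ge d\epsilon^{-1/\alpha}/4$. The noise arrives immediately, and $g(z_t)/L$ arrives at each lag $1,\dots,L$. Assumption 2 holds because $\epsilon\le(d/L)^\alpha$. Since $\epsilon L\le d/2$, the sum in (1) is at most $\frac12+\epsilon+\epsilon(L+1)/2\le d$.

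**Case (b).** Put $\ell=\lfloor d\rfloor$. The whole reward of step $t$ arrives at the first multiple of $\ell$ that is at least $t$. All lags are below $\ell$, so Assumption 2 and (1) hold.

Let $\mathbb Q_\theta$ be the law of the observed interaction. Let $W_i$ count the steps in group $i$ with $a_t\ne\pi_\theta(s_t)$. The expected regret is $\epsilon\sum_i\mathbb EW_i$. From now on, $\theta$ is uniformly distributed.

### E.2 Information about one group

Let $\mathbb P_{\theta,i}$ be the law obtained by replacing $g$ with the constant $\epsilon/A$ on group $i$. This law does not depend on $\theta_i$. The bonuses under the two laws differ by $\epsilon\psi$, where
$$\psi(s,a)=1(s\text{ is in group }i)\big(1(a=\pi_\theta(s))-1/A\big).$$

For a set $I$ of times, let $M_i(I)$ count the pairs $(u,u')\in I^2$ such that $s_u=s_{u'}$ lies in group $i$. A uniform affine map has uniform, pairwise independent values. So, for every fixed trajectory,
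$$\mathbb E_{\theta_i}\Big(\sum_{u\in I}\psi(z_u)\Big)^2\le M_i(I)/A.\tag{14}$$

In case (a), let $I_t=\{u\ge1:t-L\le u<t\}$. The two conditional laws of $x_t(0)$ are translates of $f$. Their shifts differ by $\frac\epsilon L\sum_{u\in I_t}\psi(z_u)$. Put $v_{t,i}=M_i(I_t)/L^2$.

In case (b), let $t$ be a multiple of $\ell$. Let $I_{t,c}$ be the set of steps labelled $c$ in the block ending at $t$. The total for label $c$ contains $|I_{t,c}|$ noises about which nothing has yet been observed. Divide the shift $\epsilon\sum_{u\in I_{t,c}}\psi(z_u)$ equally among them. Squared Hellinger distance is subadditive over independent coordinates and does not increase when they are summed. So (13) gives
$$\delta_t\le40\epsilon^2\sum_c\frac1{|I_{t,c}|}\Big(\sum_{u\in I_{t,c}}\psi(z_u)\Big)^2,$$
where the sum runs over the labels used in the block. Put $v_{t,i}=\sum_cM_i(I_{t,c})/|I_{t,c}|$, and $v_{t,i}=0$ at other times.

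In both cases $v_{t,i}$ is known before $x_t$ is observed. By (13) and (14), every fixed history satisfies
$$\mathbb E_{\theta_i}\delta_t\le40\epsilon^2v_{t,i}/A.\tag{15}$$

Two different times have the same state with probability at most $T^{-2}$. Separating the pairs with $u=u'$ from the others shows that $\mathbb E\sum_{t,i}v_{t,i}\le\Gamma$ for every algorithm, where
$$\Gamma=2T/L\ \text{ in case (a)},\qquad\Gamma=2T\min\{m,\ell\}/\ell\ \text{ in case (b)}.$$

### E.3 Obtaining the lower bound

The learner may concentrate its labels on a few groups. To allow for this, define
$$E_i=\{W_i\ge T/(8k)\}\cup\Big\{\sum_tv_{t,i}>64\Gamma/k\Big\}.$$

Let $T_i$ be the number of visits to group $i$. Under $\mathbb P_{\theta,i}$, the trajectory is independent of $\theta_i$. Given the trajectory, $W_i\le T_i$ has mean at least $T_i/2$, so $W_i\ge T_i/4$ with probability at least $1/3$. Chebyshev's inequality and $T\ge16k$ give $T_i\ge T/(2k)$ with probability at least $3/4$. Hence $\mathbb E_\theta\mathbb P_{\theta,i}(E_i)\ge1/4$.

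Stop the interaction just before the first observation at which $\sum_{u\le t}v_{u,i}$ exceeds $64\Gamma/k$. For fixed $\theta$, the stopped interaction determines $E_i$. Suppose that
$$\epsilon^2\Gamma\le kA/(2\cdot10^5).\tag{16}$$
By (15), the stopped interaction then has $\mathbb E_\theta\mathbb E_{\mathbb P_{\theta,i}}\sum_t\delta_t\le1/48$. Lemma 6 gives $\mathbb E_\theta\mathbb Q_\theta(E_i)\ge1/32$.

By Markov's inequality, the expected number of groups with $\sum_tv_{t,i}>64\Gamma/k$ is at most $k/64$. So, in expectation, at least $k/64$ groups have $W_i\ge T/(8k)$. Some $\theta$ therefore has expected regret at least $\epsilon T/512$.

With $c_0=1/(1.6\cdot10^6)$, choose
$$\epsilon=(c_0dkA/T)^{\frac{\alpha}{2\alpha+1}}\ \text{ in case (a)},\qquad\epsilon=\sqrt{c_0kA\max\{1,\ell/m\}/T}\ \text{ in case (b)}.$$
Both choices satisfy (16) and $\epsilon\le1/8$. Since $kA\ge\Lambda/(16\ln T)$, the theorem follows. ∎

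## F Proof of Theorem 3

We may assume $\kappa\le T$, since the bound is trivial otherwise.

### F.1 Estimating rewards along an arbitrary trajectory

In this appendix, $J=\lceil\log_2T\rceil$ and $\ell_j=2^j\lceil d\rceil$. The bands $\mathcal D_j$ and the band rewards $y_{t,j}$ are defined from these $\ell_j$ as before. By (1), $y_{t,j}\le2d/\ell_j$.

Give each time $t$ an independent uniform *owner* $o_t\in\{0,\dots,J\}$. For each level $j$, cut time into blocks of $\ell_j$ steps. These blocks alternate between two nonzero labels that belong to level $j$.

Each block draws an independent uniform time $u$ within it and a uniform sign $\sigma$. Step $u$ receives the block's label $c$ if $o_u=j$ and $\sigma=1$. All other steps receive label $0$, which is never read. Define
$$Y=2(J+1)\ell_j\,\sigma\,1(o_u=j)\sum_{\tau\in\mathcal D_j}x_{u+\tau}(c).$$

The reading ends before the next block with label $c$ begins. The $i$-th previous block with that label ends at least $i\ell_j$ steps before $u$. So (1) gives
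$$|Y|\le R:=2(J+1)d(3+\ln T).$$

A block is *closed* when the next block of its level has ended. The learner uses the data of closed blocks only. Let $\hat G_t(g)$ be the sum of $g(z_u)Y$ over the blocks closed by time $t$. Write $\|g\|_t^2=\sum_{u\le t}g(z_u)^2$.

**Lemma 7.** There is a known $\beta=\tilde O(d\ln N)$ such that, with probability $1-O(T^{-2})$, for all $t\le T$ and all $g=r'-r$ from the class,
$$\Big|\hat G_t(g)-\sum_{u\le t}g(z_u)r(z_u)\Big|\le\tfrac14\|g\|_t^2+\beta.$$

*Proof.* We use Freedman's inequality in the following form. For martingale differences with $|\Delta_i|\le1/\omega$, with probability at least $1-2\delta$, all partial sums satisfy
$$\Big|\sum_i\Delta_i\Big|\le\omega\sum_i\mathbb E_{i-1}\Delta_i^2+\ln(1/\delta)/\omega.$$
The error has three parts.

*Sampling within blocks.* Fix a label of level $j$. Condition on all randomness except the times and signs drawn by its blocks, and reveal these block by block. The trajectory through a block $I$ does not depend on that block's draws. Indeed, $I$ is not yet closed, and the owner rule prevents it from affecting other nonzero labels.

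The sign removes the contribution of earlier blocks from the mean. So the term of $I$ has conditional mean $(J+1)\sum_{u\in I}1(o_u=j)g(z_u)y_{u,j}$. It is bounded by $R$, and its conditional second moment is at most $(R^2/\ell_j)\sum_{u\in I}g(z_u)^2$. Both $R$ and $R^2/\ell_j$ are $\tilde O(d)$.

*Owners and reward noise.* Let $\bar y_{u,j}=\mathbb E[y_{u,j}\mid z_u]$. For each $j$, the variables $g(z_u)\big((J+1)1(o_u=j)y_{u,j}-\bar y_{u,j}\big)$ are martingale differences in $u$. They are bounded by $J+1$ and have conditional variance at most $(J+1)g(z_u)^2$.

Apply Freedman's inequality to these $3(J+1)$ martingales, with a large enough $1/\omega=\tilde O(d)$, and take a union bound over $g$. The two parts together contribute at most $\frac18\|g\|_t^2+\tilde O(d\ln N)$.

*Missing terms.* Fewer than $2\ell_j$ steps lie in blocks of level $j$ that are not yet closed. By Cauchy–Schwarz, the omitted terms $g(z_u)\bar y_{u,j}$ total at most
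$$\sum_j\sqrt{2\ell_j}\,\frac{2d}{\ell_j}\,\|g\|_t\le10\sqrt d\,\|g\|_t\le\tfrac18\|g\|_t^2+200d.$$
Lags of at least $\ell_J$ contribute at most $Td/\ell_J\le1$. ∎

### F.2 Obtaining the total regret

For a model $M'=(p',r')$, define
$$\mathcal L_t(M')=\|r'\|_t^2-2\hat G_t(r')-D^2\sum_{u<t}\ln p'(s_{u+1}|z_u),$$
$$e_{M'}(z)=|r'(z)-r(z)|+D\,\mathrm{Hel}(p'(\cdot|z),p(\cdot|z))\le3D.$$
Let $M$ be the true model and put $\beta'=2\beta+4D^2\lambda$. Use Lemma 7 together with the likelihood supermartingale of Appendix C, now conditioned on $z_u$. With probability $1-O(T^{-2})$, for all $t$ and $M'$,
$$\mathcal L_t(M')-\mathcal L_t(M)\ge\tfrac14\sum_{u<t}e_{M'}(z_u)^2-\beta'.$$
So the set $\mathcal M_t=\{M':\mathcal L_t(M')\le\min\mathcal L_t+\beta'\}$ contains $M$. Each of its members satisfies $\sum_{u<t}e_{M'}(z_u)^2\le8\beta'$.

For $u\ge2$, let $\nu_u$ be the conditional law of $z_u$ given everything before $s_u$ is drawn. Then $\nu_u\le\bar\mu$, where $\bar\mu(s,a)=\max_zp(s|z)$ and $\|\bar\mu\|_1\le\kappa$. Apply Freedman's inequality once more, with a union bound over models. With probability $1-O(T^{-2})$,
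$$\sum_{2\le u\le t}\langle\nu_u,e_{M'}^2\rangle=O(\beta')\qquad\text{for all }t\text{ and all }M'\in\mathcal M_t.\tag{17}$$

The algorithm uses epochs of $n_0=\lceil\sqrt{T/\kappa}\rceil$ steps, and acts arbitrarily in the first. When an epoch ends at time $t$, it selects the member of $\mathcal M_t$ with the largest $\rho'$. In the next epoch it acts greedily for that model's optimality equation. If $M\in\mathcal M_t$, each step $u$ of that epoch satisfies
$$\rho^*-r(z_u)\le e_{M'}(z_u)+\langle p(\cdot|z_u),v'\rangle-v'(s_u).$$
In expectation, the last two terms telescope to at most $D$ per epoch.

For $k\ge2$, let $e_k$ be the error function of the model used in epoch $k$. Put $\mu_k=n_0^{-1}\sum_{u\in\text{epoch }k}\nu_u$ and $\Sigma_k=\mu_2+\dots+\mu_k$. The expected regret is at most
$$O(n_0+DT/n_0)+n_0\,\mathbb E\sum_k\langle\mu_k,e_k\rangle.$$

The pairs $(k,z)$ with $\Sigma_{k-1}(z)<\bar\mu(z)$ contribute at most $6D\kappa$ to the last sum. For the other pairs, $\mu_k^2/\Sigma_{k-1}\le3\mu_k\bar\mu/(\Sigma_{k-1}+2\bar\mu)$. By Cauchy–Schwarz, Lemma 2 and (17), they contribute at most
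$$\sqrt{3\kappa\ln(T+1)}\Big(\sum_k\langle\Sigma_{k-1},e_k^2\rangle\Big)^{1/2}=\tilde O\big(\sqrt{\kappa\beta'T}/n_0\big).$$
The failure events add $O(D)$. The expected regret is therefore
$$\tilde O\big(DT/n_0+D\kappa n_0+\sqrt{\kappa\beta'T}\big)=\tilde O\big((D+\sqrt d)\sqrt{\Lambda T}\big).\qquad∎$$
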